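# RESETTING THE SCALE OF A PRE-NORM LOOP IS A KAKEYA PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pre-norm looped language models accumulate scale in their residual stream. Inter-loop normalization removes it in one step, whereas a norm penalty leaves the job to residual branches that see only the direction of the state. We ask how well such branches can do it. We work with a single token of fixed width $d\ge2$, exact normalization, and inputs spread over a spherical shell. One shared branch, looped $K\ge2$ times, shrinks most inputs to norm $\epsilon$ while barely turning them, but on the way it inflates them to norm $O(\epsilon^{-1/(d^{K-1}-1)})$. This exponent is optimal at every width among stacks that are one-to-one on the inputs they shrink. It is optimal among all stacks with Lipschitz constants polynomial in $1/\epsilon$ wherever the Kakeya maximal conjecture holds, which includes $d=2$. For that larger class, we prove that polynomial inflation is unavoidable at bounded depth, outside a polynomially small fraction of inputs, if and only if the discretized Kakeya conjecture holds in $\mathbb R^d$. By the theorem of Wang and Zahl, it is therefore also unavoidable for $d=3$.

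## 1 INTRODUCTION

A looped language model passes its hidden state through the same pre-norm layers many times (Geiping et al., 2025; Zhu et al., 2025). *The Readout Blind Spot in Looped Language Models* (Anonymous, 2027) shows that the norm of this state can grow from loop to loop while a normalized readout hides it from the loss. That paper tests two kinds of remedy. One resets the scale with a normalizer between loops. The other shows the scale to the loss and relies on the layers to keep it under control.

The second remedy meets a blind spot of its own. Each residual branch normalizes its input, so it knows as little about the scale as the readout does. A branch can avoid adding scale. To subtract scale that is already present, it needs to know how much there is. This raises a question: *can a pre-norm loop remove a scale that none of its branches can see, and at what cost?*

A residual layer without normalization would erase its state in one step, by adding $-H$. A pre-norm stack has to take a detour. In the plane, let the input be $su$ with $|u|=1$ and $s\in[1,2]$, and let $J$ be rotation by a right angle. Adding $-\tfrac32u+\rho Ju$ gives a state of norm

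$$\sqrt{\rho^2+(s-\tfrac32)^2}\in\Big[\rho,\ \rho+\frac1{8\rho}\Big].$$

A second sublayer subtracts $\rho$ along the new direction and leaves a norm of at most $1/(8\rho)$. The state becomes small only after it has been made large. We call this the **scale overshoot**.

**Observation 1.1 (Scale overshoot, informal).** *A pre-norm sublayer moves each ray from the origin by a translation. The image of a spherical shell therefore contains a segment in every direction: it is a Kakeya set. Removing scale quickly and without overshoot requires such sets to be very small.*

In the single-token model of Section 2, with the width $d$ fixed, our contributions are:

1. **A loop that resets its own scale.** With peak norm $R$, one shared branch brings most inputs to norm $R(C/R)^{d^{K-1}}$ in $K$ loops, almost without changing their direction (Section 3).
2. **Matching lower bounds.** The exponent $d^{K-1}$ is optimal for one-to-one stacks at every width. It is optimal for all stacks with polynomial Lipschitz constants wherever the Kakeya maximal conjecture holds (Section 4).
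3. **An equivalence with the Kakeya conjecture.** Bounded-depth stacks with polynomial Lipschitz constants must overshoot, in the sense of Theorem 5, exactly when the discretized Kakeya conjecture holds in $\mathbb R^d$. Any counterexample to the conjecture can be turned into a stack that measures its own scale (Section 5).

## 2 Mechanism: A Pre-Norm Sublayer Translates Every Ray

Fix $d\ge2$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\sigma$ its uniform probability measure. We use the Euclidean norm, which is $\sqrt d$ times the RMS norm, and write $H_k=s_ku_k$ with $u_k\in\mathbb S$. A *stack of depth $K$* computes

$$H_k=F_k(H_{k-1}),\qquad F_k(su)=su+b_k(u),\qquad k=1,\dots,K,\tag{1}$$

with Lipschitz branches $b_k:\mathbb S\to\mathbb R^d$. Each $F_k$ is the single-token map of Anonymous (2027, Lemma 2). A *loop* is a stack whose branches are all equal. Our lower bounds allow arbitrary branches, so they also cover a looped block of several sublayers once it is unrolled.

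Throughout, $s_0$ is uniform on $[1,2]$ and $u_0\sim\sigma$ is independent of it.

**Definition 1 (Reset).** A stack achieves an *$(\epsilon,R)$-reset* on an input if $0<s_k\le R$ for all $k<K$ and $s_K\le\epsilon$. We call $R\ge2$ the *peak*.

Multiplying the input and all branches by $1/\epsilon$ shows that a reset is the same as bringing an accumulated scale of order $1/\epsilon$ down to one. It is also the same task as returning to the unit sphere, up to one sublayer. If a stack leaves $|s_K-1|\le\epsilon$, appending the branch $-u$ gives a reset. Conversely, adding $u$ to the last branch of a reset gives $|s_K-1|\le\epsilon$.

**Kakeya estimates.** A $\delta$-tube is the $\delta$-neighborhood of a unit segment, with $0<\delta\le\frac12$. For a measurable set $E\subset\mathbb R^d$ of volume $|E|$, define

$$E^*_\delta(u)=\sup_{T\parallel u}\frac{|E\cap T|}{|T|},\qquad \mathcal K_\delta(E)=\int E^*_\delta\,d\sigma,$$

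where $T$ ranges over $\delta$-tubes. The *discretized Kakeya conjecture* says that a small set cannot fill much of a tube in many directions.

> $(\mathrm K_d)$ For every $\gamma>0$ there is $\eta>0$ such that, for all small enough $\delta$, $|E|\le\delta^\gamma$ implies $\mathcal K_\delta(E)\le\delta^\eta$.

By the usual pigeonholing over scales, $(\mathrm K_d)$ implies that Kakeya sets in $\mathbb R^d$ have Hausdorff dimension $d$. It holds for $d=2$ (Córdoba, 1977) and for $d=3$ (Wang & Zahl, 2025; see Appendix A).

Let $\Gamma_d(\delta)$ be the least $\Gamma\ge1$ such that $\mathcal K_{\delta'}(E)\le\Gamma|E|^{1/d}$ for all $E$ and all $\delta'\in[\delta,\frac12]$. The *Kakeya maximal conjecture* states that the maximal average over $\delta$-tubes has norm $\delta^{-o(1)}$ from $L^d(\mathbb R^d)$ to $L^d(\mathbb S)$. It gives $\Gamma_d(\delta)=\delta^{-o(1)}$. In the plane, Córdoba's theorem gives $\Gamma_2(\delta)^2\le C\log(2/\delta)$.

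For a subset $U$ of the unit ball, we record its average length along a ray:

$$\nu(U)=\int\big|\{s\in(0,1]:su\in U\}\big|\,d\sigma(u).$$

Polar coordinates give $|U|\le|\mathbb S|\,\nu(U)$, where $|\mathbb S|$ is the area of the sphere.

**Lemma 1 (Compression: a sublayer is a Kakeya map).** Let $F(su)=su+b(u)$, and let $U$ be a measurable subset of the punctured unit ball. If $E$ contains the $\delta$-neighborhood of $F(U)$, then $\nu(U)\le2\mathcal K_\delta(E)$.

The proof follows each ray to the tube around its translate. It is in Appendix A.

## 3 One Shared Branch Resets the Scale

**Theorem 2 (Construction).** For every $d\ge2$ and $p\in(0,1)$ there are constants $C_0,A_0\ge1$ with the following property. Let $K\ge2$, $R\ge2C_0$, and

$$\epsilon=R\,(C_0/R)^{d^{K-1}}.\tag{2}$$

Then some loop of depth $K$, with an $(R/\epsilon)^{A_0}$-Lipschitz branch, achieves an $(\epsilon,R)$-reset on a set of inputs of probability at least $p$. On this set, $|u_k-u_0|\le\epsilon$ for all $k\le K$, and the map $H_0\mapsto H_K$ is one-to-one.

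The loop copies its scale into the low-order digits of its direction. Suppose the direction already determines the scale to relative precision $\mu$. The branch subtracts the known part, which turns each small cell of states into a needle. It then moves the needles out to radius of order $R$, placing them so that no two overlap as seen from the origin. The new direction identifies both the needle and the position along it.

The subtraction shrinks $d-1$ directions by a factor of order $\mu$. This leaves room to improve the precision from $\mu$ to order $\mu^d$. The last loop subtracts the scale that has been measured. Because the direction hardly moves, a normalized readout sees almost none of this. The proof is in Appendix B.

## 4 Lower Bounds on the Overshoot

**Theorem 3 (Overshoot).** Let $0<\epsilon\le1$ and $\Lambda\ge1$. Suppose a stack of depth $K$ with $\Lambda$-Lipschitz branches achieves an $(\epsilon,R)$-reset on a set of inputs of probability $p$.

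(i) With $c=c(d)>0$ and $\Gamma=\Gamma_d\big((\epsilon/(12R\Lambda))^K\big)$,

$$\epsilon\ge R\Big(\frac{c\,p}{\Gamma^2R}\Big)^{d^{K-1}}.\tag{3}$$

(ii) If $H_0\mapsto H_K$ is one-to-one on that set, then for any $\Lambda$,

$$\epsilon\ge R\Big(\frac{p}{128R}\Big)^{d^{K-1}}.\tag{4}$$

Part (i) applies Lemma 1 once per sublayer, backward from the output. Part (ii) replaces the Kakeya estimate by a Jacobian computation of the kind used by Katz & Rogers (2018). Both bounds have the form of (2), which gives the following.

**Corollary 4 (Optimal peak and depth).** Fix $d\ge2$, $p\in(0,1)$, and $A\ge(d+1)A_0$. Consider stacks with $\epsilon^{-A}$-Lipschitz branches that achieve an $(\epsilon,R)$-reset on a set of probability at least $p$, and let $\epsilon\to0$.

(i) If the Kakeya maximal conjecture holds in $\mathbb R^d$, the least peak at fixed depth $K\ge2$ is $\epsilon^{-1/(d^{K-1}-1)+o(1)}$.

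(ii) For $d=2$, the least depth at a fixed peak $R\ge2C_0$ is $(1+o(1))\log_2\log(1/\epsilon)$.

(iii) For every $d$, among stacks that are one-to-one on that set, the least peak at fixed $K\ge2$ is $\Theta(\epsilon^{-1/(d^{K-1}-1)})$. The least depth at fixed $R\ge2C_0$ is $\log_d\log(1/\epsilon)+O(1)$.

Part (i) is unconditional for $d=2$. It applies to $d=3$ given the proof of the three-dimensional maximal conjecture announced by OpenAI (2026). In each case a loop attains the stated rate, so untying the weights does not improve it. The proofs are in Appendix C.

## 5 Unavoidable Overshoot Is Equivalent to the Discretized Kakeya Conjecture

One might hope to prove a general lower bound without Kakeya estimates. The next theorem shows that even a weak version of that bound already implies the conjecture.

**Theorem 5 (Equivalence).** For each $d\ge2$, the following are equivalent.

(a) $(\mathrm K_d)$ holds.

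(b) For all $K,A\ge1$ there is $c>0$ such that, for all small enough $\epsilon$, every stack of depth $K$ with $\epsilon^{-A}$-Lipschitz branches achieves an $(\epsilon,\epsilon^{-c})$-reset with probability at most $\epsilon^c$.

(c) Statement (b) holds with the peak $\epsilon^{-c}$ replaced by $2$.

In particular, (b) holds for $d=2$ and $d=3$.

The step from (c) to (a) rests on a construction whose depth does not depend on the precision.

**Proposition 6 (A small Kakeya set gives a reset without overshoot).** Let $\gamma\in(0,1]$ and $m=\lceil10/\gamma\rceil$. There are $c,\delta_0>0$, depending only on $d$ and $\gamma$, with the following property. Suppose $\delta<\delta_0$, $|E|\le\delta^\gamma$, and $\lambda:=\mathcal K_\delta(E)\ge\delta^{\gamma/8}$. Then some stack of depth $m+1$, with $\delta^{-4m-3}$-Lipschitz branches, achieves a $(3\delta,2)$-reset with probability at least $c\lambda^m$.

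If a Kakeya set had lower Minkowski dimension below $d$, its $\delta$-neighborhoods would give $\lambda=1$. The reset would then succeed with constant probability.

Mapping the states into $E$ does not by itself give a reset. A ray may meet $E$ in a set that has small measure but is spread along the whole ray, and then the next branch does not know what to subtract. We use $E$ as a noisy channel instead. Each of $m$ sublayers forces a fresh block of digits of the direction into a slice of $E$ that depends on the scale. After a random shift, a wrong scale is consistent with one block with probability $O(\delta^{\gamma/2})$. A bounded number of blocks therefore excludes all wrong scales at once, and one more sublayer subtracts the right one. The proofs are in Appendix D.

## 6 Related Work

**Scale in looped models.** The model (1) and the two kinds of scale control come from Anonymous (2027); see also Sharma & Vu (2026). Their analysis concerns the gradient that reaches the scale. Ours concerns what the layers can represent, whatever the loss. Kanavalau et al. (2026) show that a final normalizer removes radial gradients, and they anchor the scale with a fixed-target loss. Figliolia & Millidge (2026) point out that a pre-norm layer cannot adapt to a token's incoming norm, and they respond by changing the architecture. Our results quantify how far several layers together can overcome this.

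**Kakeya sets and maps.** Fraser et al. (2014) encode a Kakeya set by a bounded function from the sphere to $\mathbb R^d$, which is the role of the branch in (1). Fu & Gan (2020) prove that sufficiently regular Kakeya maps have images of positive measure. Katz & Rogers (2018) treat semialgebraic sets, and the polynomial Jacobian argument behind Theorem 3(ii) is taken from their proof. We use the estimates of Córdoba (1977) and Wang & Zahl (2025) as black boxes, and we prove no new Kakeya estimate. We know of no earlier connection between these problems and pre-norm networks.

**Coding and scratch space.** The proof of Proposition 6 is a random coding argument in the manner of Shannon (1948). Both of our constructions compute in digits that start out full of unknown data, an idea familiar from catalytic computation (Buhrman et al., 2014). Unlike catalytic algorithms, they do not restore that data.

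## 7 LIMITATIONS

Our results are asymptotic in $\epsilon$ at fixed width. At the widths used in practice the exponent $1/(d^{K-1}-1)$ is tiny, so they do not explain the norms measured in trained models. We also do not claim that training finds our constructions.

We treat one token and an exact normalizer. Attention to other tokens and the normalizer's numerical epsilon are further channels for scale that we exclude. The lower bounds need inputs that are spread in every dimension. If one coordinate is known to be zero, a sublayer can write a constant there and the next can read off the scale.

Proposition 6 uses a different branch in each sublayer. We do not know whether the Lipschitz restriction in Theorem 5 can be removed, or whether the exact exponents in Corollary 4(i) imply the maximal conjecture.

## 8 CONCLUSION

In the single-token model, a pre-norm loop can measure and remove its own scale, although each branch is blind to it. Our loop pays for this with either a polynomial overshoot or a depth of order $\log\log(1/\epsilon)$. For branches with polynomial Lipschitz constants, the claim that bounded depth forces an overshoot, in the form of Theorem 5, is equivalent to the discretized Kakeya conjecture.

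## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

---

In the appendices $n=d-1$, and the constants $c,C$ may change from line to line. We use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.

## A Proof Details for Section 2

**Compression lemma.** Fix $u$, and let $Y_u=\{s\in(0,1]:su\in U\}$. Let $T$ be the $\delta$-tube around $\{su+b(u):0\le s\le1\}$. For each $s\in Y_u$, the disc of radius $\delta$ centered at $su+b(u)$ and orthogonal to $u$ lies in $E\cap T$. If $v$ is the $n$-dimensional volume of such a disc, then

$$|E\cap T|\ge v|Y_u|,\qquad |T|\le(1+2\delta)v\le2v.$$

Hence $|Y_u|\le2E^*_\delta(u)$. Integrating over $u$ proves Lemma 1. ∎

**The case $d=3$.** Wang & Zahl (2025, Theorem 1.2) prove the following. For each $\beta>0$ there is $M>1$ such that, for small $\delta$, any $\delta$-tubes in the unit ball of $\mathbb R^3$ with $\delta$-separated directions, and any measurable $Y(T)\subset T$ with $|Y(T)|\ge\lambda|T|$, satisfy

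$$\Big|\bigcup_TY(T)\Big|\ge\delta^\beta\lambda^M\sum_T|T|.$$

To deduce $(\mathrm K_3)$, take $\beta=\gamma/2$ and $\eta=\gamma/(4M+4)$, and suppose $\mathcal K_\delta(E)>\delta^\eta$. The directions with $E^*_\delta>\delta^\eta/2$ have measure at least $\delta^\eta/2$. So there are at least $c\delta^{\eta-2}$ tubes with $\delta$-separated directions in which $E$ has density at least $\delta^\eta/2$.

Move each tube into the unit ball by a vector of $\frac1{10}\mathbb Z^3$. The part of $E+\frac1{10}\mathbb Z^3$ in that ball has volume at most $C|E|$. The theorem gives $|E|\ge c\delta^{\gamma/2+(M+1)\eta}=c\delta^{3\gamma/4}$, which exceeds $\delta^\gamma$ for small $\delta$. ∎

## B Proof Details for Section 3

**Parameters.** Fix $\theta\in(0,\frac14)$, to be chosen in terms of $d$ and $p$. Put $C_0=4\sqrt d\,(256/\theta)^2$ and

$$\rho=\frac R{2\sqrt d},\qquad \xi=\frac{C_0}R\le\frac12,\qquad \theta_k=4^{-k}\theta,\qquad \mu_k=\Big(\frac{\theta_{k+1}}{64}\Big)^2\xi^{d^k}.$$

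Then $\rho\mu_0=2$. Since $d\ge2$,

$$\Big(\frac{16\mu_k}{\theta_{k+1}}\Big)^d=\Big(\frac{\theta_{k+2}}{64}\Big)^d\xi^{d^{k+1}}\le\mu_{k+1}.\tag{5}$$

Let $\tau=\xi^{d^{K-1}}=\epsilon/R$. Call a quantity *polynomial* if it is at most $\tau^{-C}$ with $C=C(d,p)$. The quantities $R$, $K$ and $1/\theta_K$ are polynomial. So is $\prod_{k<K}(2/\mu_k)$, because $2/\mu_k\le\xi^{-Cd^k}$ and $\sum_{k<K}d^k\le2d^{K-1}$.

**Coordinates.** Identify directions with points on the surface of $[-1,1]^d$. This identification is bi-Lipschitz. Over each face, after a signed permutation of coordinates, a state is $H=z(x,1)$ with $x\in[-1,1]^n$ and $z>0$. A branch may depend on $x$ but not on $z$.

Cut the faces into equal cubes, called *patches*, of side $h\le\tau/\sqrt n$ with $1/h$ polynomial. Let $y\in[0,1]^n$ be the affine coordinate of $x$ in its patch. We use the same construction in every patch. No retained state will leave its patch, so $|u_k-u_0|\le\sqrt n\,h\le\epsilon$. The pair $(y_0,z_0)$ has density at most $C(d)$, and $0<z_0\le2$.

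The first coordinate $y^{(1)}$ will serve as a loop counter. Set $Z_0=[\theta,1]$ and $Z_k=[\theta_k,2\theta_k]$ for $k\ge1$. Every point of $Z_k$ exceeds every point of $Z_{k+1}$ by at least $2\theta_{k+1}$.

**Invariant.** For $k\le K-1$ we define a finite union of disjoint closed boxes $X_k\subset Z_k\times[0,1]^{n-1}$ and a function $g_k$ on $X_k$. Every retained input will satisfy

$$y_k\in X_k,\qquad t_k:=z_k-g_k(y_k)\in[\rho\mu_k,\,2\rho\mu_k].\tag{6}$$

Start with $X_0=Z_0\times[0,1]^{n-1}$ and $g_0=-2$. Discarding the inputs with $y_0\notin X_0$ costs probability at most $C(d)\theta$.

**Placing the needles.** Let $k\le K-2$, and put

$$D=\Big\lfloor\frac{\theta_{k+1}}{8\mu_k}\Big\rfloor\ge\frac{\theta_{k+1}}{16\mu_k},\qquad M=M_k=D^n.$$

Cut $[0,1]^n$ into rows $[0,1]\times P$, where $P\subset[0,1]^{n-1}$ is a grid cube of side $1/M$. For $n=1$ there is one row. Each row consists of $M$ cubes of side $1/M$. Dividing every side of $Z_{k+1}\times P$ into $D$ equal parts also gives $M$ pieces, which we call *slots*. Match the cubes of each row with its slots, and let $c_q$ be the center of the slot matched with the cube $q$.

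For $y\in X_k\cap q$ define the branch by

$$b=-g_k(y)\,(x,1)+\rho\,(\bar c_q,1),\tag{7}$$

where $\bar c_q$ is the point of the current patch with coordinate $c_q$. Points near cube boundaries will be discarded below. The next state is $t_k(x_k,1)+\rho(\bar c_q,1)$, that is,

$$z_{k+1}=\rho+t_k,\qquad y_{k+1}=c_q+w\,(y_k-c_q),\qquad w=\frac{t_k}{\rho+t_k}\in\Big[\frac{\mu_k}2,\,2\mu_k\Big].\tag{8}$$

The points $y_k$ and $c_q$ lie in the same row. So $y_{k+1}-c_q$ has size at most $2\mu_k\le\theta_{k+1}/(4D)$ in the first coordinate, and at most $2\mu_k/M\le1/(4DM)$ in the others. Each bound is a quarter of the corresponding side of the slot. Thus $y_{k+1}$ lies in the concentric box of half the size. Let $X_{k+1}$ be the union of these half-size boxes over the cubes $q$ that meet $X_k$.

**Reading the scale.** For each such $q$, fix a point $y_q\in q\cap X_k$. On its half-size box define

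$$\hat w(y')=\frac{y'^{(1)}-c_q^{(1)}}{y_q^{(1)}-c_q^{(1)}},\qquad g_{k+1}(y')=\frac{\rho}{1-\hat w(y')}-\frac32\rho\mu_{k+1}.$$

The denominator of $\hat w$ is at least $2\theta_{k+1}$. Hence $|\hat w|\le\frac18$ on the box, and (8) gives $|\hat w(y_{k+1})-w|\le\mu_k/(\theta_{k+1}M)$. We also have $z_{k+1}=\rho/(1-w)$ and $w\le\frac18$. Using (5),

$$\Big|\frac\rho{1-\hat w(y_{k+1})}-z_{k+1}\Big|\le\frac{2\rho\mu_k}{\theta_{k+1}M}\le\frac\rho8\Big(\frac{16\mu_k}{\theta_{k+1}}\Big)^d\le\frac{\rho\mu_{k+1}}8.$$

This proves (6) for $k+1$. Moreover $0<s_{k+1}\le2\sqrt d\,\rho=R$.

**The last loop.** On $X_{K-1}$ put $b=-g_{K-1}(y)(x,1)$, and set $M_{K-1}=1$. Then $H_K=t_{K-1}(x_{K-1},1)$. The direction is unchanged, and $s_K\le2\sqrt d\,\rho\mu_{K-1}\le R\tau=\epsilon$. This step is one-to-one.

**Injectivity and density.** In (8), the slot of $y_{k+1}$ determines $q$, and $z_{k+1}$ determines $t_k$ and $w>0$. These determine $y_k$ and then $z_k$, so the step is one-to-one.

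On each box, the step is the shear $(y,z)\mapsto(y,t)$ followed by a map with Jacobian $w^n\ge(\mu_k/2)^n$. The density of $(y_k,z_k)$ on the retained inputs is therefore at most $C\prod_{i<k}(2/\mu_i)^n$, which is polynomial. By (6), $z_k$ lies in an interval of length at most $2$ once $y_k$ is given. So $y_k$ has polynomial density too.

**One Lipschitz branch.** At each stage $k\le K-1$, discard the input if $y_k$ is within distance less than $\zeta$ of the boundary of its cube of side $1/M_k$. These points have volume at most $2nM_k\zeta$. Since $K$, $M_k$ and the densities are polynomial, some $\zeta$ with $1/\zeta$ polynomial makes the total probability discarded here at most $\theta$. Choose $\theta$ so that $(C(d)+1)\theta\le1-p$.

The branch is now needed only on finitely many closed pieces. Each is the intersection, within one patch, of a box of some $X_k$ with a trimmed cube of stage $k$. Any two pieces are at inverse-polynomial distance:

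- Different patches, and different cubes of one stage, are separated by the trimming.
- Different stages are separated by the gaps between the $Z_k$.
- Different boxes of one stage are separated by the margins of their slots.

On each piece, $|b|\le CR$ and $b$ has a polynomial Lipschitz constant. Hence the formulas for all stages define a single function on the union, with a polynomial Lipschitz constant. Extending it to $\mathbb S$ proves Theorem 2. ∎

## C Proof Details for Section 4

By inner regularity we may assume that the given set of inputs is compact. Divide all states and branches by $2R$. The branches remain $\Lambda$-Lipschitz. Let $\Omega_k$ be the compact set of rescaled states that these inputs reach at depth $k$, and put $a=\epsilon/(2R)\le\frac14$. Every $\Omega_k$ lies in the ball of radius $\frac12$, the set $\Omega_K$ lies in the ball of radius $a$, and $\nu(\Omega_0)=p/(2R)$.

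**Thickening.** Put $\zeta=a/(6\Lambda)=\epsilon/(12R\Lambda)$ and $r_k=a\zeta^{K-k}$. Let $U_k$ be the open $r_k$-neighborhood of $\Omega_k$. It lies in the unit ball.

Let $k<K$, and take $H\in U_k$ with $|H|\ge a$. Choose $H'\in\Omega_k$ with $|H-H'|<r_k$. Their directions differ by at most $2|H-H'|/|H|$, so

$$|F_{k+1}(H)-F_{k+1}(H')|<r_k\Big(1+\frac{2\Lambda}a\Big)\le\frac{r_{k+1}}2=:\delta_k.$$

Thus $U_{k+1}$ contains the $\delta_k$-neighborhood of $F_{k+1}(H)$. The points with $|H|<a$ have $\nu$-measure $a$, so Lemma 1 gives

$$\nu(U_k)\le a+2\mathcal K_{\delta_k}(U_{k+1}),\qquad \zeta^K\le\delta_k\le\epsilon.\tag{9}$$

For the last sublayer we argue directly. The set $U_K$ has diameter at most $4a$, and $F_K$ translates each ray. Therefore

$$\nu(U_{K-1})\le5a.\tag{10}$$

**Theorem 3(i).** Let $v_k=\max(\nu(U_k),a)\le1$. By (9) and $|U_{k+1}|\le|\mathbb S|\,v_{k+1}$, we have $v_k\le C\Gamma v_{k+1}^{1/d}$ with $C=C(d)\ge1$. Iterating from (10), and using $\sum_{j\ge0}d^{-j}\le2$,

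$$\frac p{2R}\le v_0\le(C\Gamma)^2(5a)^{1/d^{K-1}}.$$

Rearranging gives (3). ∎

**Theorem 3(ii).** Let $k\le K-2$. The map $F_{k+1}$ is one-to-one on $\Omega_k$. For almost every $u$, the Lipschitz map $(s,u)\mapsto su+b_{k+1}(u)$ has Jacobian $|Q_u(s)|$, where

$$Q_u(s)=\det\big(sI+\Pi_uDb_{k+1}(u)\big).$$

Here $\Pi_u$ is the projection onto $u^\perp$, and the determinant is taken on $u^\perp$. So $Q_u$ is a monic polynomial of degree $n$.

Pólya's inequality states that such a polynomial satisfies $|\{s\in\mathbb R:|Q_u(s)|\le r^n\}|\le4r$. Apply it with $r=|Y_u|/8$, where $Y_u=\{s>0:su\in\Omega_k\}$. This gives

$$\int_{Y_u}|Q_u|\,ds\ge\frac{|Y_u|}2\Big(\frac{|Y_u|}8\Big)^n\ge\Big(\frac{|Y_u|}8\Big)^d.$$

The area formula and Jensen's inequality then give

$$\nu(\Omega_{k+1})\ge\frac{|\Omega_{k+1}|}{|\mathbb S|}=\int\!\!\int_{Y_u}|Q_u|\,ds\,d\sigma\ge\Big(\frac{\nu(\Omega_k)}8\Big)^d.$$

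Finally, $\nu(\Omega_{K-1})\le2a=\epsilon/R$, because $F_K$ translates each ray. Iterating yields $p/(2R)\le64(\epsilon/R)^{1/d^{K-1}}$, which is (4). ∎

**Corollary 4.** Write $N=d^{K-1}$. For the upper bounds at fixed $K$, solving (2) for $R$ gives $R\le C_0^2\epsilon^{-1/(N-1)}$. For small $\epsilon$ this $R$ is at least $2C_0$, and the Lipschitz constant is at most $\epsilon^{-3A_0}$.

At fixed $R$, take the least $K$ for which the right side of (2), say $\epsilon'$, is at most $\epsilon$. Then $K=\log_d\log(1/\epsilon)+O(1)$. Minimality gives $R/\epsilon'\le(R/\epsilon)^d$, so the Lipschitz constant is at most $\epsilon^{-(d+1)A_0}$ for small $\epsilon$.

For the lower bound in (i), we may assume $R\le1/\epsilon$. Then $\Gamma=\epsilon^{-o(1)}$, and (3) gives $R^{N-1}\ge\epsilon^{-1+o(1)}$. For (ii), Córdoba's bound turns (3) into

$$\log(1/\epsilon)\le2^{K-1}\log\big(CK\log(1/\epsilon)\big),$$

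which forces $K\ge(1-o(1))\log_2\log(1/\epsilon)$. Both lower bounds in (iii) are rearrangements of (4). ∎

## D Proof Details for Section 5

We first prove Proposition 6. Constants depend only on $d$ and $\gamma$, and $\delta$ is small. Let $I=[1,\frac32]$ and $\mathbb T=\mathbb R^n/\mathbb Z^n$.

**Choosing the lines.** Let $E_1$ be the union of the cubes of the $\delta$-grid in which $E$ has density at least $c_1\lambda$. The cubes that meet a $\delta$-tube $T$ have total volume at most $C|T|$. So $\mathcal K_\delta(E_1)\ge\lambda/2$ if $c_1$ is small. The set $E_1$ has at most $C\delta^{7\gamma/8-d}$ cubes.

The directions of $(y,1)$ with $y\in[0,1]^n$ cover the sphere under signed permutations of coordinates. After applying one of these to $E_1$, we may assume that $(E_1)^*_\delta$ has average at least $c\lambda$ over these directions.

Cut $[0,1]^n$ into cells $q$ of side $1/\lceil1/\delta\rceil$. For each cell choose $y_q\in q$ and a tube of direction $(y_q,1)$ in which the density $\lambda_q$ of $E_1$ is at least half the supremum of $(E_1)^*_\delta$ over the cell. The $\lambda_q$ have average at least $c\lambda$.

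Project the part of $E_1$ in this tube orthogonally onto the axis line. The projection has length at least $\lambda_q$ and lies within $\delta$ of $E_1$. Its last coordinates form a set of measure at least $\lambda_q/\sqrt d$ inside an interval of length $2$. Translate the line by a vector of $\frac12\mathbb Z^d$ so that at least a fifth of this set falls in $I$, and so that the line becomes

$$\{(zy_q+\phi_q,\ z):z\in\mathbb R\}\qquad\text{with }\phi_q\in[0,1]^n.$$

Let $J_q\subset I$ be the part that falls in $I$. Then $G_0=\bigcup_qq\times J_q$ has measure at least $c\lambda$.

**A set with small slices.** For $(y,z)\in q\times J_q$, the point $(zy+\phi_q,z)$ lies in $[0,3]^n\times I$ and within $C\delta$ of $E_1+\frac12\mathbb Z^d$. These points are therefore covered by $C\delta^{7\gamma/8-d}$ balls of radius $C\delta$. The same holds for their Lipschitz image

$$W=\{(y+\phi_q/z\bmod\mathbb Z^n,\ z):(y,z)\in q\times J_q\text{ for some }q\}\subset\mathbb T\times I.$$

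Hence the closed $2\delta$-neighborhood of $W$ has volume at most $C\delta^{7\gamma/8}$.

Fix a $\delta^4$-net of $I$ with at most $\delta^{-4}$ points. For a net point $z'$ let

$$V_{z'}=\{y\in\mathbb T:\operatorname{dist}((y,z'),W)\le\delta\},$$

and call $z'$ *light* if $|V_{z'}|\le\delta^{\gamma/2}$. Suppose $z$ is within $\delta^4$ of a net point that is not light. Then the $2\delta$-neighborhood of $W$ has a slice of measure above $\delta^{\gamma/2}$ at height $z$. By Markov's inequality, such $z$ have measure at most $C\delta^{3\gamma/8}$.

Remove these heights from $G_0$. Remove also the points whose $y$ is within $\delta^2$ of a cell boundary, which have measure at most $C\delta$. Since $\lambda\ge\delta^{\gamma/8}$, the remaining set $G$ has measure at least $c\lambda$.

On each cell put $\phi(y)=\phi_q\min(1,\operatorname{dist}(y,\partial q)/\delta^2)$. This defines a $C\delta^{-2}$-Lipschitz map $\phi:\mathbb T\to[0,1]^n$, and

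$$(y,z)\in G\ \Longrightarrow\ (y+\phi(y)/z,\ z)\in W.\tag{11}$$

**Encoding.** Consider inputs $H_0=z(x_0,1)$ with $|x_0|\le\frac12$ and $z\in I$. These have norm in $[1,2]$, and the density of $(x_0,z)$ is bounded below on this set.

For $j=1,\dots,m$ let $h_j=\delta^{4j}$. Draw independent uniform vectors $\theta_j\in\mathbb T$ and $\omega_j\in[0,\delta^{-2}]^n$. On the directions $(x,1)$ with $|x|\le1$, define

$$b_j=\Big(h_j\big[\phi(x/h_j+\theta_j)+\omega_j\big],\ 0\Big).$$

These branches are $C\delta^{-2}$-Lipschitz. Sublayer $j$ leaves $z$ unchanged and moves $x$ by at most $Ch_j\delta^{-2}$. So $|x_j|\le0.6$ and $1\le s_j\le2$ for all $j\le m$.

Put $y_j=x_{j-1}/h_j+\theta_j\in\mathbb T$ and $P_j=y_j+\phi(y_j)/z\in\mathbb T$. Then $x_j/h_j+\theta_j=P_j+\omega_j/z$ in $\mathbb T$. The later sublayers move $x$ by at most $Ch_j\delta^2$ in total, so

$$x_m/h_j+\theta_j=P_j+\omega_j/z+O(\delta^2)\qquad\text{in }\mathbb T.\tag{12}$$

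Call an input *good* if both of the following hold:

1. $(y_j,z)\in G$ for every $j$.
2. No light net point $z'$ with $|z'-z|\ge\delta$ satisfies

$$P_j+\omega_j\Big(\frac1z-\frac1{z'}\Big)\in V_{z'}\qquad\text{for every }j.\tag{13}$$

**Many inputs are good.** Fix an input. Given all the $\omega_i$ and the earlier $\theta_i$, the point $y_j$ is uniform. So the $y_j$ are independent and uniform, and they are independent of the $\omega_i$. Condition 1 therefore has probability $|G_z|^m$, where $G_z$ is the slice of $G$ at height $z$.

Now condition on the $y_j$, which fixes the $P_j$. If $|z'-z|\ge\delta$, the vector $\omega_j(1/z-1/z')$ is uniform on a cube of side at least $1/(3\delta)\ge1$. Its density modulo $\mathbb Z^n$ is at most $2^n$. By independence and a union bound over the net, condition 2 fails with probability at most

$$\delta^{-4}\big(2^n\delta^{\gamma/2}\big)^m\le2^{nm}\delta\le\tfrac12.$$

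The input is thus good with probability at least $|G_z|^m/2$. Averaging over inputs and using Jensen's inequality, we can fix the $\theta_j$ and $\omega_j$ so that the good inputs have probability at least $c\lambda^m$.

**Decoding.** Take two good inputs, and mark the second with tildes. We claim that

$$|x_m-\tilde x_m|\le h_m\delta^2\ \Longrightarrow\ |z-\tilde z|\le2\delta.\tag{14}$$

Let $z'$ be a net point within $\delta^4$ of $\tilde z$. It is light by the definition of $G$, and $\omega_j/\tilde z=\omega_j/z'+O(\delta^2)$. Comparing (12) for the two inputs gives

$$P_j+\omega_j\Big(\frac1z-\frac1{z'}\Big)=\tilde P_j+O(\delta^2)\qquad\text{for every }j.$$

By (11), $(\tilde P_j,\tilde z)\in W$. So the left side lies in $V_{z'}$, which is (13). The first input is good, so $|z'-z|<\delta$. This proves (14).

Define

$$g(x)=\min\Big\{\frac32,\ \inf\Big(\tilde z+\frac{|x-\tilde x_m|}{h_m\delta^2}\Big)\Big\},$$

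where the infimum runs over good inputs. This function takes values in $I$ and is $\delta^{-4m-2}$-Lipschitz. For a good input, its own term gives $g(x_m)\le z$. Every term is at least $z-2\delta$, either by (14) or because its fraction exceeds $1$. Hence $z-2\delta\le g(x_m)\le z$.

The last branch is $b_{m+1}=-g(x)(x,1)$. It leaves the state $(z-g(x_m))(x_m,1)$, whose norm is at most $3\delta$. All branches are $\delta^{-4m-3}$-Lipschitz on the directions with $|x|\le1$. Extending them to $\mathbb S$ proves Proposition 6. ∎

**Theorem 5, (a) implies (b).** Fix $K$ and $A$. Let $\Lambda=\epsilon^{-A}$ and $2\le R\le1/\epsilon$, and use the sets $U_k$ of Appendix C. For small $\epsilon$, the radii in (9) satisfy $\epsilon^B\le\delta_k\le\epsilon$ with $B=K(A+3)$. By (10), $\nu(U_{K-1})\le\epsilon^{1/2}$.

Suppose $\nu(U_{k+1})\le\epsilon^\alpha$ for some $\alpha>0$. For small $\epsilon$,

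$$|U_{k+1}|\le|\mathbb S|\,\epsilon^\alpha\le\delta_k^{\alpha/(2B)}.$$

Apply $(\mathrm K_d)$ with $\gamma=\alpha/(2B)$. Then (9) gives $\nu(U_k)\le\epsilon+2\epsilon^\eta\le\epsilon^{\alpha'}$, where $\alpha'=\min(1,\eta)/2$.

After $K-1$ such steps, the reset probability $p$ satisfies $p/(2R)\le\epsilon^{\alpha_0}$, where $\alpha_0\in(0,1)$ depends only on $d$, $K$ and $A$. Taking $c=\alpha_0/3$ and $R=\epsilon^{-c}$ gives $p\le2\epsilon^{2c}\le\epsilon^c$.

**(b) implies (c).** For small $\epsilon$ we have $2\le\epsilon^{-c}$, so every $(\epsilon,2)$-reset is an $(\epsilon,\epsilon^{-c})$-reset.

**(c) implies (a).** Suppose $(\mathrm K_d)$ fails for some $\gamma$, which we may decrease so that $\gamma\le1$. Put $m=\lceil10/\gamma\rceil$, $K=m+1$ and $A=4m+4$.

Given any $c_*>0$, let $\eta=\min(\gamma/8,\ c_*/(2m))$. For arbitrarily small $\delta$ there is a set $E$ with $|E|\le\delta^\gamma$ and $\mathcal K_\delta(E)>\delta^\eta$. Put $\epsilon=3\delta$. Proposition 6 gives a stack of depth $K$, with $\epsilon^{-A}$-Lipschitz branches, that achieves an $(\epsilon,2)$-reset with probability at least $c\delta^{c_*/2}$. This exceeds $\epsilon^{c_*}$ for small $\delta$. Since $K$ and $A$ do not depend on $c_*$, statement (c) fails. ∎
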